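# Weak Monotonicity of Discrete-Time Finite-Horizon Mean-Field Games Cannot Be Checked Stage by Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent convergence results for discrete-time mean-field games assume *weak monotonicity*: the Lasry–Lions inequality, summed over the horizon and imposed only along feasible flows. We ask whether this condition always becomes a stage-by-stage inequality after a reward shaping that leaves the game unchanged. It does for affine rewards and for two states, and it can fail for three states. We measure the failure by the fraction of the reward's nonlinearity that a shaping can certify. If the state distributions at different times can be chosen independently, the worst-case fraction is $\Theta(\log|S|/|S|)$, with a lower bound independent of the horizon and of the number of actions. For general kernels on $d+4$ states it can be $O(H^{-1+1/d})$, where $H$ is the horizon. No other effective system of certificates is complete either. For a fixed deterministic kernel on 13 states, it is undecidable whether a time-homogeneous quadratic reward is weakly monotone for every horizon.

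## 1 Introduction

Mean-field games (MFGs) go back to Lasry and Lions [17] and to Huang, Malhamé and Caines [13]. Their classical structural hypothesis is that agents are averse to crowds:
$$\sum_s\big(f(s,\mu)-f(s,\mu')\big)\big(\mu(s)-\mu'(s)\big)\le0,$$
where $f$ is the part of the reward that depends on the population. This inequality concerns a single stage. It involves neither the dynamics nor the horizon.

Aydın, Başar and Saldi [3] need less. They write the equilibrium problem as an inclusion $0\in F(\boldsymbol\rho)+N_{\mathcal K}(\boldsymbol\rho)$ on the polytope $\mathcal K$ of occupation flows, and solve it by an anchored projected iteration. As they point out, $F$ has to be monotone only on $\mathcal K$. One stage may therefore attract crowds, provided that other stages compensate.

In this work we ask how many new games this admits. There is a trivial way to produce some: add a telescoping term to a reward that is monotone at each stage. This can destroy the one-stage inequalities, but it changes neither the equilibria nor the iterates of [3]. *Does every weakly monotone game arise in this way? If not, can weak monotonicity be certified by other means?* Both answers are negative, and we quantify the first.

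### 1.1 Related Work

Pérolat et al. [21] observe that separable monotone rewards are weakly monotone. Hu and Zhang [12] introduce an occupation-measure inclusion and remark that monotonicity on induced flows suffices. Conditions along flows are used in [3, 10, 14]. To our knowledge, their relation to one-stage conditions has not been determined. In continuous time, Graber and Mészáros [8] separate several notions of monotonicity, and Bansil and Mészáros [4] uncover hidden monotonicity through canonical transformations.

Our telescoping terms are the shaping potentials of Ng, Harada and Russell [19], allowed to depend on the population. They act as storage functions in the sense of Willems [22]. The affine case of Theorem 2 is essentially his argument, and it is close to the local convex decompositions of Griewank and Toint [9]. Our subject is the nonlinear case.

Theorem 3 rounds a semidefinite dual solution with Gaussian vectors, an idea from the matrix cube theorem of Ben-Tal and Nemirovski [5]. The order $\log d/d$ is known in the simulation of noisy quantum measurements [2, 16], and Lemma 1 is a real counterpart of those results.

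Convexity of a cubic on a box is NP-hard to decide when the dimension grows [1], and several questions about products of matrices are undecidable [6]. In Theorem 5 the dimension and the dynamics are both fixed, so the matrix products must be generated by the rewards. The encoding of words by matrices is Paterson's [20].

### 1.2 Contributions

1. Every weakly monotone reward is separable, up to a term that looks one step ahead (Theorem 1).
2. Weak monotonicity is a stagewise condition after shaping if the reward is affine or $|S|\le2$. The bound on $|S|$ is sharp (Theorem 2 and Proposition 1).
3. For rectangular games we determine the gap between the two conditions up to an absolute constant (Theorem 3 and Proposition 1). For general games the gap can grow almost linearly in the horizon (Theorem 4).
4. With a fixed kernel and quadratic rewards, weak monotonicity is coNP-complete for a horizon given in unary and coNEXP-complete for one given in binary. Over all horizons it is undecidable (Theorem 5).

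The table uses the index $\eta^*\in[0,1]$ of Definition 2, which equals one when there is no gap.

| Work | Setting | Worst-case index $\eta^*$ |
|---|---|---|
| Essentially [9, 22] | Affine rewards | $1$ |
| **This work** | Two states | $1$ |
| **This work** | Three states | $\le0.86$ |
| **This work** | Rectangular, $n$ states | $\Theta(\log n/n)$ |
| **This work** | General, $d+4$ states, $d\ge2$ | $O_d(H^{-1+1/d})$ |

## 2 Preliminaries

### 2.1 Discrete-Time Mean-Field Games

A game consists of finite sets $S$ and $A$, a kernel $P(s'\mid s,a)$, an initial distribution $\mu_0$, a horizon $H$, and rewards $r_h(s,a,\mu)$ for $0\le h<H$. As in [3], the kernel does not depend on the population, and the rewards are Lipschitz in $\mu\in\mathcal P(S)$. Norms are Euclidean.

For $w\in\mathbb R^{S\times A}$ put
$$(Ew)(s)=\sum_aw(s,a),\qquad (Pw)(s')=\sum_{s,a}P(s'\mid s,a)w(s,a).$$
The occupation flows form the polytope
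$$\mathcal K=\{\boldsymbol\rho\ge0:\ E\rho_0=\mu_0,\ \ E\rho_{h+1}=P\rho_h\text{ for }0\le h\le H-2\}.$$
The occupation operator is $F(\boldsymbol\rho)=(F_h(E\rho_h))_h$, where $F_h(\mu)=-r_h(\cdot,\cdot,\mu)$. The game is *weakly monotone* [3, Assumption 1] if
$$\sum_{h=0}^{H-1}\big\langle F_h(E\rho_h)-F_h(E\rho'_h),\,\rho_h-\rho'_h\big\rangle\ge0\qquad\text{for all }\boldsymbol\rho,\boldsymbol\rho'\in\mathcal K.\tag{1}$$

Let $\mathcal T=\operatorname{span}(\mathcal K-\mathcal K)$, and let $\mathcal K_h$ and $\mathcal T_h$ be the projections of $\mathcal K$ and $\mathcal T$ to stage $h$. Put $M_h=E\mathcal K_h$ and $U_h=E\mathcal T_h$, with $U_H=\{0\}$. Let $S_h$ be the set of states reachable at time $h$. The uniform policy charges every pair in $S_h\times A$, so
$$\mathcal T=\{\boldsymbol v:\ \operatorname{supp}v_h\subset S_h\times A,\ \ Ev_0=0,\ \ Ev_{h+1}=Pv_h\}.$$
Two elements of $\mathcal K$, or of $\mathcal T$, with the same state marginal at time $h$ can be *spliced*: we follow the first before time $h$ and the second from then on.

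For $C^1$ rewards, (1) is equivalent to
$$\sum_h\langle DF_h(E\rho_h)Ev_h,\,v_h\rangle\ge0\qquad\text{for all }\boldsymbol\rho\in\mathcal K,\ \boldsymbol v\in\mathcal T.\tag{2}$$

### 2.2 Reward Shaping and the Stagewise Index

For $\rho\in\mathcal K_h$ write $\mu=E\rho$ and $\nu=P\rho$. The symbol $\Delta$ denotes the difference between the values of a quantity at two points $\rho,\rho'$.

**Definition 1 (Shapeable game).** A game is *shapeable* if there are Lipschitz maps $\varphi_h:M_h\to\mathbb R^S$, $1\le h\le H-1$, such that, with $\varphi_0=\varphi_H=0$,
$$\langle\Delta F_h(\mu),\Delta\rho\rangle+\langle\Delta\varphi_h(\mu),\Delta\mu\rangle-\langle\Delta\varphi_{h+1}(\nu),\Delta\nu\rangle\ge0\tag{3}$$
for every $h$ and all $\rho,\rho'\in\mathcal K_h$.

Inequality (3) is one-stage monotonicity of the shaped reward
$$r_h(s,a,\mu)+\sum_{s'}P(s'\mid s,a)\varphi_{h+1}(\nu)(s')-\varphi_h(\mu)(s).$$
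On $\mathcal K$, shaping adds to $F$ a vector orthogonal to $\mathcal T$. It therefore preserves the equilibria, the tangent residual and the projected iterates of [3]. Summing (3) over $h$ shows that shapeable games are weakly monotone.

To measure the failure of the converse, we scale down the nonlinear part of the reward. Let $\mathcal J_h$ be the closed convex hull of the derivatives of $F_h|_{M_h}$, taken at its points of differentiability in the relative interior of $M_h$. This is a compact set of linear maps $U_h\to\mathbb R^{S\times A}$.

**Definition 2 (Stagewise index).** The index $\eta^*$ of a weakly monotone game is the supremum in $[0,1]$ of those $\eta$ for which the operators
$$\eta F_h(\mu)+(1-\eta)L_h(\mu-\mu_h^\circ)\tag{4}$$
form a shapeable game for some choice of $L_h\in\mathcal J_h$.

The reference points $\mu_h^\circ\in M_h$ are immaterial. A shapeable game has index one.

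## 3 Weak Monotonicity as a Stagewise Condition

The operator $F$ sees only state marginals, whereas (1) tests it against state-action measures. This forces a normal form.

**Theorem 1.** *In a weakly monotone game there are functions $c_h$ and Lipschitz maps $f_h,g_h:M_h\to\mathbb R^S$, with $g_{H-1}=0$, such that*
$$r_h(s,a,\mu)=c_h(s,a)+f_h(\mu)(s)+\sum_{s'}P(s'\mid s,a)\,g_h(\mu)(s')\quad\text{on }S_h\times A\times M_h.$$

*Proof.* Let $\mathcal N_h$ be the space of $w\in\mathbb R^{S_h\times A}$ with $Ew=0$ and, if $h<H-1$, also $Pw=0$. Extended by zero, such a $w$ belongs to $\mathcal T$.

Take $\boldsymbol\rho$ in the relative interior of $\mathcal K$, and $\varepsilon>0$ with $\boldsymbol\rho\pm\varepsilon w\in\mathcal K$. We have $F(\boldsymbol\rho\pm\varepsilon w)=F(\boldsymbol\rho)$. Comparing these two flows with $\boldsymbol\rho'$ in (1) gives
$$\varepsilon\,|\langle F(\boldsymbol\rho')-F(\boldsymbol\rho),w\rangle|\le\langle F(\boldsymbol\rho')-F(\boldsymbol\rho),\boldsymbol\rho'-\boldsymbol\rho\rangle=O(\|\boldsymbol\rho'-\boldsymbol\rho\|^2).$$
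Hence $\langle F(\cdot),w\rangle$ has zero derivative on the relative interior, and is constant on $\mathcal K$.

The increments of $F_h$, restricted to $S_h\times A$, thus lie in $\mathcal N_h^\perp$. This space is the range of $(f,g)\mapsto E^\top f+P^\top g$, with $g$ omitted at the last stage. A linear right inverse of this map provides $f_h$ and $g_h$. ∎

**Remark 1.** The same proof works with $\mathcal P(S\times A)$ in place of $\mathcal K$. A Lipschitz reward that satisfies the one-stage inequality for all state-action distributions is therefore separable. This is a converse to [21, Lemma 2].

**Theorem 2.** *A weakly monotone game is shapeable if its rewards are affine in $\mu$, or if $|S|\le2$.*

*Outline of the proof.* Minimize the first $h$ terms of (2), given the state distribution and its perturbation at time $h$. The resulting function satisfies a differential version of (3). In both cases it can be integrated to a potential. Details are in Appendix A.1. ∎

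Call a game *rectangular* if every sequence in $\prod_hM_h$ is the state flow of a policy. This holds, for example, when $P(\cdot\mid s,a)$ does not depend on $s$.

**Theorem 3.** *Every rectangular weakly monotone game with $|S|\ge2$ satisfies*
$$\eta^*\ge\frac{\ln(2|S|)}{280\,|S|},$$
*and linear potentials suffice for this bound.*

*Outline of the proof.* By Theorem 1, each stage contributes quadratic forms in at most $2|S|$ variables. By duality, an obstruction to shaping is a consistent sequence of covariance matrices, each split into rank-one pieces. We realize the covariances by a random perturbation of the flow, and apply the next lemma at every stage. The loss does not accumulate over time, because the covariances are matched exactly. Details are in Appendices A.2 and A.3. ∎

**Lemma 1.** *Let $D\ge4$ and $\eta=\ln D/(140D)$. Let $w_1,\dots,w_n$ be vectors and $q_1,\dots,q_n$ quadratic forms on a space of dimension at most $D$. Let $g$ be a centered Gaussian vector with covariance $\sum_iw_iw_i^\top$. Then some convex combination $\bar q$ of the $q_i$ satisfies*
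$$\mathbb E\min_iq_i(g)\le\sum_i\big[(1-\eta)\bar q(w_i)+\eta q_i(w_i)\big].$$

The order in Theorem 3 is optimal, and so is the number of states in Theorem 2.

**Proposition 1.** *For every $d\ge2$ there is a rectangular weakly monotone game with $d+1$ states and $\eta^*\le5\ln(2d)/d$. There is also one with three states, $H=4$ and $\eta^*\le0.86$, which is therefore not shapeable.*

In these games a strong affine penalty keeps a perturbation almost constant in time. At every second stage, crowds attract along one axis of an orthonormal basis, and the axis depends on the current distribution. No single perturbation is well aligned with all the bases, but a potential has to guard against every axis. The proof is in Appendix A.4.

## 4 Weak Monotonicity beyond Stagewise Certificates

Without rectangularity, no bound independent of the horizon holds.

**Theorem 4.** *For every $d\ge2$ there are a deterministic kernel on $d+4$ states and a constant $C_d$ with the following property. For every even $H$, some weakly monotone game with this kernel has $\eta^*\le C_dH^{-1+1/d}$.*

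*Outline of the proof.* Part of the population makes a permanent choice at time zero. Different stages violate monotonicity on disjoint small balls of such choices, so a flow meets only one violation. A monotone correction cannot be confined to a small ball, so the potentials must pay for all of them. Details are in Appendix B.1. ∎

These examples use time-dependent rewards, which [3] also allows. One might hope that time-homogeneous games admit some richer certificate, perhaps involving several stages at once. The next theorem rules this out. Here a *quadratic reward* is a time-homogeneous reward that is independent of the action and is a polynomial in $\mu$ of degree at most two, with rational coefficients.

**Theorem 5.**

1. *There are a deterministic kernel with 13 states and 9 actions, and an initial distribution, for which it is undecidable whether a given quadratic reward is weakly monotone for every $H$.*
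2. *For some larger fixed kernel and initial distribution, deciding whether a given quadratic reward is weakly monotone at a given horizon is coNP-complete if $H$ is in unary, and coNEXP-complete if $H$ is in binary.*

By comparison, the Lasry–Lions condition for a quadratic reward amounts to $|S|$ semidefiniteness tests, one at each vertex of $\mathcal P(S)$.

We give the construction here and verify it in Appendix B.2. An instance of the modified Post correspondence problem is a list of pairs $(\alpha_i,\beta_i)$, $0\le i\le k$, of words over $\{1,2\}$. A *solution of length* $\ell\ge0$ is a sequence $i_1,\dots,i_\ell\in\{1,\dots,k\}$ with
$$\alpha_0\alpha_{i_1}\cdots\alpha_{i_\ell}=\beta_0\beta_{i_1}\cdots\beta_{i_\ell}.$$

**Quadratic forms.** Let $[\alpha]$ be the value of a word in base 3. Distinct words have distinct values. Put $c=([\alpha_0],[\beta_0],1)$, and for $1\le i\le k$ define
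$$\Gamma_i(x,y,z)=\big(3^{|\alpha_i|}x+[\alpha_i]z,\ \ 3^{|\beta_i|}y+[\beta_i]z,\ \ z\big).$$
Let $B_i=\Gamma_i/\kappa$, where the integer $\kappa$ exceeds every $\|\Gamma_i\|$. Let $Z$ be the symmetric matrix of the form $(z^2-2(x-y)^2)/8$, so that $I+Z\succ0$. For $u,v\in\mathbb R^3$ set
$$\begin{aligned}q_0(u,v)&=v^\top(I+Z)^{-1}v-\langle c,u\rangle^2/\|c\|^2,\\ q_i(u,v)&=(v-B_i^\top u)^\top(I-B_i^\top B_i)^{-1}(v-B_i^\top u),\qquad1\le i\le k.\end{aligned}$$
Let $Q_i$ be the symmetric $6\times6$ matrix of $q_i$.

**Dynamics.** There are $k+8$ states, in two layers:
$$X=\{x_1,x_2,x_3,t_0,\dots,t_k\},\qquad Y=\{y_1,y_2,y_3,y_4\}.$$
The action set is $X$. From a state in $Y$, action $a$ leads to $a$. Under every action, $x_j$ leads to $y_j$ and $t_i$ leads to $y_4$. We take $\mu_0=\frac12\delta_{t_0}+\frac12\delta_{y_4}$.

**Rewards.** Let $\xi\in\mathbb R^6$ list the masses of $y_1,y_2,y_3,x_1,x_2,x_3$. Put $\tau_i=2\mu(t_i)$ for $i\ge1$, and $\tau_0=1-\sum_{i\ge1}\tau_i$. The vector of rewards at these six states is $-\sum_{i=0}^k\tau_iQ_i\xi$. The reward at $t_i$ is $q_i(\xi)-q_0(\xi)$, and the reward at $y_4$ is zero.

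**Proposition 2.** *This game is weakly monotone at horizon $H$ if and only if the instance has no solution of length at most $H-3$.*

*Proof of Theorem 5.* Post's correspondence problem is undecidable for five pairs [18]. Such an instance has a nonempty solution exactly when one of five modified instances with $k=5$ is solvable, one for each choice of the first pair. Proposition 2 gives part 1.

For part 2, the left side of (2) is affine in $\boldsymbol\rho$ when the reward is quadratic. A violation therefore occurs at a vertex of $\mathcal K$, which is the flow of a deterministic policy. Given the policy, one tests a rational quadratic form for semidefiniteness on $\mathcal T$. This takes time polynomial in $H$ and in the size of the reward, which proves both membership claims.

For hardness, fix a nondeterministic Turing machine. The standard reduction [11, Section 8.5], with pairs for every allowed transition, produces a modified instance in which only $(\alpha_0,\beta_0)$ depends on the input $\omega$. The instance is solvable exactly when $\omega$ is accepted. An accepting computation of length $t$ gives a solution of length $O((t+|\omega|)^2)$.

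Apply this to a polynomial-time machine for an NP-complete language, and to an exponential-time machine for an NEXP-complete language. In each case choose $H$ at least three larger than the bound on the solution length. Repeating pairs makes $k$ the same in both cases. ∎

**Corollary 1.** *For the kernel in part 1, no sound and effectively checkable system of certificates covers all quadratic rewards that are weakly monotone for every horizon. No computable function of the reward bounds the first horizon at which weak monotonicity fails.*

*Proof.* Failure at some horizon is detected by searching over $H$. Either a complete system or a computable bound would turn this search into a decision procedure. ∎

## 5 Conclusion

For affine rewards and for two states, weak monotonicity is a one-stage condition up to shaping. Beyond these cases it is strictly more general, so the guarantees of [3] cover games that no shaping makes monotone stage by stage. It is also much harder to verify.

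Two questions remain open. We have not proved a lower bound on $\eta^*$ for general kernels, so we do not know whether the exponent in Theorem 4 is optimal. We also do not know the least number of states for which part 1 of Theorem 5 holds.

## A Detailed Proofs of the Statements in Section 3

### A.1 Proof of Theorem 2

Suppose first that the rewards are $C^1$. Write $q_h(\rho_h,v_h)$ for the terms of (2). For $\mu\in M_h$ and $u\in U_h$ define
$$W_h(\mu,u)=\inf\Big\{\sum_{j<h}q_j(\rho_j,v_j):\ \boldsymbol\rho\in\mathcal K,\ \boldsymbol v\in\mathcal T,\ E\rho_h=\mu,\ Ev_h=u\Big\},$$
and put $W_H=0$.

Fix a linear map $u\mapsto\boldsymbol v(u)\in\mathcal T$ with $Ev_h(u)=u$. Using $\boldsymbol v(u)$ as a competitor gives $W_h\le C\|u\|^2$. Splicing any competitor with $\boldsymbol v(u)$ and applying (2) gives $W_h\ge-C\|u\|^2$. The constant $C$ depends only on $\mathcal T$ and on the Lipschitz constant of $F$.

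Splicing both the flows and the perturbations gives
$$W_{h+1}(P\rho,Pv)\le W_h(E\rho,Ev)+q_h(\rho,v)\qquad(\rho\in\mathcal K_h,\ v\in\mathcal T_h).\tag{5}$$
For $h=H-1$ this uses (2).

If the rewards are affine, $W_h$ is a finite partial infimum of a quadratic form and does not depend on $\mu$. Hence $W_h=\langle X_hu,u\rangle$ for a symmetric matrix $X_h$. With $\varphi_h(\mu)=X_h\mu$, inequality (5) is (3).

If $|S|\le2$, then $\dim U_h\le1$. When $U_h=\{0\}$, take $\varphi_h=0$. Otherwise let $e$ be a unit vector spanning $U_h$. Then $W_h(\mu,u)=w_h(\mu)\|u\|^2$ with $w_h$ bounded. The function $w_h$ is Borel, since each set $\{w_h<a\}$ is a continuous image of a $\sigma$-compact set. Let $\varphi_h$ be $e$ times a primitive of $w_h$ along the segment $M_h$, oriented by $e$. Then
$$\langle\varphi_h(\mu+u)-\varphi_h(\mu),u\rangle=\int_0^1W_h(\mu+tu,u)\,dt.$$
Integrating (5) along the segment from $\rho'$ to $\rho$ gives (3).

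For Lipschitz rewards, apply this argument to
$$F^\varepsilon(\boldsymbol\rho)=\mathbb E\,F\big((1-\varepsilon)\boldsymbol\rho+\varepsilon\boldsymbol\sigma\big),$$
where $\boldsymbol\sigma$ is uniform on $\mathcal K$. This operator is monotone on $\mathcal K$, and its $h$th block depends only on $E\rho_h$. The block is $C^1$ on $M_h$, because $E\sigma_h$ has a density there. The Lipschitz constant has not increased, so the resulting potentials are uniformly Lipschitz. Normalize each to vanish at a fixed point and let $\varepsilon\to0$, using the Arzelà–Ascoli theorem. ∎

### A.2 Proof of Lemma 1

The claim is trivial if all $w_i$ vanish. Otherwise discard the zero vectors, and choose coordinates on the span of the others so that $\sum_iw_iw_i^\top=I_k$, where $k\le D$. Put
$$\lambda_i=\|w_i\|^2/k,\qquad u_i=w_i/\|w_i\|,\qquad\bar q=\sum_i\lambda_iq_i,\qquad p_i=\bar q-q_i,\qquad m=\max_ip_i(g).$$
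Since $\sum_i\lambda_i=1$ and $\sum_i\lambda_ip_i=0$, we have
$$m\ge0,\qquad\sum_i\lambda_i|p_i(g)|\le2m.$$
Also $\mathbb E\bar q(g)=\sum_i\bar q(w_i)$. The claim is therefore
$$\mathbb Em\ge\eta k\sum_i\lambda_ip_i(u_i).\tag{6}$$
For $k=1$ the right side is zero.

Let $k\ge2$, and set
$$t^2=\tfrac17\ln k,\qquad\zeta_i=e^{-t^2/2}\cosh(t\langle u_i,g\rangle),\qquad\zeta=\sum_i\lambda_i\zeta_i.$$
Weighting by $\zeta_i$ shifts $g$ by $\pm tu_i$ with equal probabilities. Thus $\mathbb E[\zeta_ip_i(g)]=\mathbb Ep_i(g)+t^2p_i(u_i)$, and
$$t^2\sum_i\lambda_ip_i(u_i)=\mathbb E\sum_i\lambda_i\zeta_ip_i(g).\tag{7}$$

We have $\mathbb E\zeta=1$ and
$$\mathbb E\zeta_i\zeta_j=\cosh(t^2\langle u_i,u_j\rangle)\le1+e^{t^2}\langle u_i,u_j\rangle^2.$$
Since $\sum_j\lambda_j\langle u_i,u_j\rangle^2=1/k$, Chebyshev's inequality gives $\Pr(\zeta>2)\le e^{t^2}/k$. From $\cosh^4x\le\cosh4x$ we get $\mathbb E\zeta_i^4\le e^{6t^2}$.

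Gaussian polynomials of degree two satisfy $\|p\|_{L^4}\le3\|p\|_{L^2}$ [15, Chapter 5], and hence $\|p\|_{L^2}\le9\|p\|_{L^1}$ by interpolation. By Hölder's inequality,
$$\mathbb E\big[\zeta_i|p_i(g)|\mathbf 1_{\zeta>2}\big]\le(e^{7t^2}/k)^{1/4}\|p_i(g)\|_{L^2}\le9\,\mathbb E|p_i(g)|.$$
The event $\{\zeta>2\}$ thus contributes at most $18\,\mathbb Em$ to (7), and its complement at most $2\,\mathbb Em$. Hence
$$\mathbb Em\ge\frac{\ln k}{140}\sum_i\lambda_ip_i(u_i).$$
This implies (6), because $\mathbb Em\ge0$, and $\ln k/k\ge\ln D/D$ whenever $2\le k\le D$ and $D\ge4$. ∎

### A.3 Proof of Theorem 3

Take $D=2|S|$, and $\eta$ as in Lemma 1.

*Step 1: the stage forms.* Let $J\in\mathcal J_h$ and $v\in\mathcal T_h$. By Theorem 1, $\langle JEv,v\rangle$ depends only on $(Ev,Pv)$, and only on $Ev$ at the last stage. By rectangularity, it defines a quadratic form $q_J$ on all of $V_h=U_h\times U_{h+1}$. This form is linear in $J$.

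Choose points of differentiability $\mu_h$ in the relative interiors of the $M_h$, and vectors $u_h\in U_h$. For small $\varepsilon$, both $(\mu_h)_h$ and $(\mu_h+\varepsilon u_h)_h$ are state flows. Insert them in (1), use Theorem 1, divide by $\varepsilon^2$, and let $\varepsilon\to0$. The points were chosen independently, so we may pass to closed convex hulls. This gives
$$\sum_h\min_{J\in\mathcal J_h}q_J(u_h,u_{h+1})\ge0\qquad\text{for all }(u_h)\in\prod_hU_h.\tag{8}$$

*Step 2: duality.* We may assume that some $V_h$ is nonzero. Let $L\in\prod_h\mathcal J_h$, and let $X=(X_h)$ be symmetric operators on the spaces $U_h$. For $J\in\mathcal J_h$ and a unit vector $w=(u,u')\in V_h$, put
$$\ell_{h,J,w}(L,X)=(1-\eta)q_{L_h}(w)+\eta q_J(w)+\langle X_hu,u\rangle-\langle X_{h+1}u',u'\rangle.$$
Let $\Phi$ be the minimum of this compact family of affine functions. The choices $w=(u,0)$ and $w=(0,u')$ show that the superlevel sets of $\Phi$ are compact. So $\Phi$ attains its maximum.

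It suffices to prove $\max\Phi\ge0$. Indeed, by the mean value theorem [7, Proposition 2.6.5], every increment of $F_h$ on $M_h$ equals $J\Delta\mu$ for some $J\in\mathcal J_h$. At a maximizer, the potentials $\varphi_h(\mu)=X_h(\mu-\mu_h^\circ)$ then satisfy (3) for the operators (4).

By the minimax theorem, some finite convex combination $\ell$ of the functions $\ell_{h,J,w}$ satisfies $\sup\ell=\max\Phi$. Absorb the weights into the vectors, and denote the pairs occurring at stage $h$ by $(J_{h,i},w_{h,i})$. Put $\Sigma_h=\sum_iw_{h,i}w_{h,i}^\top$. Since $\ell$ is bounded above, it does not depend on $X$. This means that $\Sigma_{h-1}$ and $\Sigma_h$ have the same diagonal block on $U_h$.

*Step 3: rounding.* The centered Gaussian laws with covariances $\Sigma_h$ have matching marginals. There is therefore a Markov chain $(g_h)$ in which $(g_h,g_{h+1})$ has the $h$th of these laws. Apply Lemma 1 at each stage, and write the resulting form $\bar q$ as $q_{L_h}$ with $L_h\in\mathcal J_h$. At a stage without pairs, choose any $L_h$. By (8),
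$$0\le\sum_h\mathbb E\min_{J\in\mathcal J_h}q_J(g_h,g_{h+1})\le\ell(L,0)\le\max\Phi.\qquad∎$$

### A.4 Proof of Proposition 1

Let $|S|=d+1$ and $A=S$, and let action $a$ lead to state $a$. For $1\le h<H$ we have $M_h=\mathcal P(S)$, and $U_h$ is the $d$-dimensional space $U$ of vectors with sum zero.

Let $H=2m$. To each odd $h<H$ assign an orthonormal basis $\mathcal B_h$ of $U$, and put
$$b=\max_{v\in U,\ \|v\|=1}\ \frac1m\sum_{h\text{ odd}}\max_{u\in\mathcal B_h}\langle u,v\rangle^2.$$
For any $\varepsilon>0$ we construct a weakly monotone game with $\eta^*\le b+3\varepsilon$.

*Step 1: the game.* For odd $h$, choose disjoint balls of radius $R$ in the relative interior of $\mathcal P(S)$, with centers $z_u$, $u\in\mathcal B_h$. Put
$$f_h(\mu)=\sum_{u\in\mathcal B_h}\chi(\|\mu-z_u\|)\,\langle u,\mu-z_u\rangle u,\qquad\chi(t)=\min\{1,\max\{0,\varepsilon\ln(R/t)\}\}.$$
Near $z_u$ we have $Df_h=uu^\top$. Since $|t\chi'(t)|\le\varepsilon$, the map $f_h$ is Lipschitz, and with $v=\Delta\mu$ it satisfies
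$$-\varepsilon\|v\|^2\le\langle\Delta f_h,v\rangle\le\max_{u\in\mathcal B_h}\langle u,v\rangle^2+\varepsilon\|v\|^2.\tag{9}$$
Let $G_h(\mu)=(b+2\varepsilon)\mu-f_h(\mu)$ for odd $h$, and $G_h=0$ for even $h$. Set $F_0=0$, and for $h\ge1$ set
$$F_h(\mu)(s,a)=G_h(\mu)(s)+C\,\mathbf 1_{h\ge2}\,\mu(s)+C\,\mathbf 1_{h\le H-2}\big(\mu(s)-2\mu(a)\big).$$
Write $v_h=\Delta\mu_h$. After shaping with the potentials $-C\,\mathbf 1_{2\le h\le H-1}\,\mu$, the contribution of stage $h$ is
$$\langle\Delta G_h,v_h\rangle+C\,\mathbf 1_{1\le h\le H-2}\|v_{h+1}-v_h\|^2.\tag{10}$$
The linear terms are unaffected by (4), so we may work with (10) throughout.

*Step 2: weak monotonicity.* By (9), the sum of the first terms in (10) is at least
$$\sum_{h\text{ odd}}\Big[(b+\varepsilon)\|v_h\|^2-\max_{u\in\mathcal B_h}\langle u,v_h\rangle^2\Big].$$
This function is continuous and homogeneous of degree two. It is positive when $v_1=\dots=v_{H-1}\ne0$. By compactness of the unit sphere, the sum of (10) is nonnegative when $C$ is large.

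*Step 3: the index.* Suppose that (4) is shapeable, with potentials $\varphi_h$. For even $h$ with $0<h<H$, choose a relative interior point $\nu_h$ at which $\varphi_h$ is differentiable. Let $X_h$ be the symmetric operator on $U$ that represents $\langle D\varphi_h(\nu_h)v,v\rangle$. Put $X_0=X_H=0$.

Fix an odd $h$ and $u\in\mathcal B_h$. Compare the distributions $(\nu_{h-1},z_u,\nu_{h+1})$ at times $h-1,h,h+1$ with their translates by $\delta u$. At time zero we keep $\mu_0$, and time $H$ plays no role.

Add the inequalities (3) for stages $h-1$ and $h$. The terms containing $C$ vanish, and $\varphi_h$ cancels. Divide by $\delta^2$ and let $\delta\to0$. The lower bound in (9) controls the contribution of $L_h$, and we obtain
$$\langle(X_{h-1}-X_{h+1})u,u\rangle+b+3\varepsilon-\eta\ge0.$$
Summing over $u\in\mathcal B_h$ turns the first term into $\operatorname{tr}X_{h-1}-\operatorname{tr}X_{h+1}$. These differences sum to zero over odd $h$. Hence $\eta\le b+3\varepsilon$.

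*Step 4: the bases.* For $d=2$, take two bases at angle $\pi/4$. Then $H=4$ and
$$b=\max_\theta\frac{2+|\cos2\theta|+|\sin2\theta|}{4}=\frac{2+\sqrt2}4<0.86.$$

For general $d$, let $\mathcal B$ be a Haar-random basis and let $g$ be a standard Gaussian vector in $\mathbb R^d$. For every unit vector $v$,
$$\mathbb E\max_{u\in\mathcal B}\langle u,v\rangle^2=\frac1d\,\mathbb E\max_ig_i^2\le\frac4d\ln(\sqrt2\,d).$$
The last step is Jensen's inequality together with $\mathbb Ee^{g_i^2/4}=\sqrt2$. The functions of $v$ being averaged are uniformly Lipschitz on the sphere. The law of large numbers on a finite net therefore gives finitely many bases with $b\le4\ln(2d)/d$.

In both cases a small $\varepsilon$ completes the proof. ∎

## B Further Details of Section 4

### B.1 Proof of Theorem 4

Let $\Omega$ be the simplex with vertices $e_1,\dots,e_{d+1}$, and let $U$ be its $d$-dimensional direction space. Let $\Omega'\subset\Omega$ be the set where all coordinates are at least $1/(2d+2)$. For $G:\Omega\to U$ put
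$$\mathcal D(G)=\sum_{i<j}\langle G(e_i)-G(e_j),\,e_i-e_j\rangle.$$
If $G$ is affine with linear part $N$, then $\mathcal D(G)=(d+1)\operatorname{tr}N$. Constants in this subsection depend only on $d$.

**Lemma 2.** *If $G$ is monotone on $\Omega$, then $\langle G(x)-G(x'),x-x'\rangle\le C\,\mathcal D(G)\|x-x'\|$ for all $x,x'\in\Omega'$.*

*Proof.* Write $\mathcal D=\mathcal D(G)$. Let $\bar G$ be the affine map that agrees with $G$ at the vertices, and let $N$ be its linear part. The numbers $\langle N(e_i-e_j),e_i-e_j\rangle$ lie in $[0,\mathcal D]$, and they determine the symmetric part of $N$. Hence $|\langle Nv,v\rangle|\le C_1\mathcal D\|v\|^2$.

Monotonicity between $x$ and $e_j$ now gives
$$a_j:=\langle G(x)-\bar G(x),\,x-e_j\rangle\ge-2C_1\mathcal D.$$
Since $\sum_jx_ja_j=0$, we get $|a_j|\le C_2\mathcal D$ on $\Omega'$. The differences $a_i-a_j$ then show that $\|G-\bar G\|\le C_3\mathcal D$ on $\Omega'$. Together with the bound on $N$, this proves the lemma. ∎

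*The game.* The states are $o$, $1,\dots,d+1$, $t_+$ and $t_-$. The actions are $1,\dots,d+1$. From $o$, action $a$ leads to state $a$, which is absorbing. From $t_\pm$, action 1 leads to $t_+$, and every other action leads to $t_-$. Let $\mu_0=\frac12\delta_o+\frac12\delta_{t_+}$.

For $h\ge1$, a state flow is described by
$$x=2(\mu_h(j))_j\in\Omega,\qquad\tau_h=2\big(\mu_h(t_+)-\mu_h(t_-)\big)\in[-1,1].$$
These parameters are arbitrary, except that $x$ does not depend on $h$.

Fix a nonzero, smooth, 1-Lipschitz, divergence-free vector field $f$ on $U$, supported in the unit ball. A small radial cutoff times a skew-symmetric linear map is one. Let $H=2m$. In $\Omega'$ choose $m$ disjoint closed balls of radius $R=c_1m^{-1/d}\le1$, with centers $z_h$ indexed by the odd $h<H$. Put $f_h(x)=Rf((x-z_h)/R)$.

For even $h$ let $F_h=0$. For odd $h$, independently of the action, let $F_h$ equal $2(\tau_hf_h(x)+2x/m)$ on the absorbing states, $\pm2\tau_h$ at $t_\pm$, and zero at $o$. The corresponding term of (1) is
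$$\langle\Delta(\tau_hf_h(x)),\Delta x\rangle+\tfrac2m\|\Delta x\|^2+(\Delta\tau_h)^2.$$

*Weak monotonicity.* For perturbations $v$ of $x$ and $\sigma_h$ of $\tau_h$, the form (2) equals
$$2\|v\|^2+\sum_{h\text{ odd}}\big[\tau_h\langle Df_h(x)v,v\rangle+\sigma_h\langle f_h(x),v\rangle+\sigma_h^2\big].$$
The point $x$ lies in at most one ball, and $\|f_h\|,\|Df_h\|\le1$. So the form is at least $\frac34\|v\|^2$.

*The index.* Suppose that (4) is shapeable. For odd $h$, compare two flows with arbitrary $x,x'\in\Omega$. In both, take the same value $\tau_h=\pm1$, and set every other $\tau_j$ to zero. Adding (3) for stages $h-1$ and $h$, and using both signs, gives
$$\langle\Delta G_h,\Delta x\rangle\ge\eta\,|\langle\Delta f_h,\Delta x\rangle|,\tag{11}$$
where
$$G_h(x)=\psi_h(x)+\big((1-\eta)N_h+\tfrac2mI\big)(x-z_h).$$
Here $\psi_h(x)$ is half of $\varphi_{h-1}-\varphi_{h+1}$, evaluated at $(x,\tau)=(x,0)$, restricted to the absorbing states and projected onto $U$. The map $N_h$ lies in the closed convex hull of the maps $\tau Df_h(x)$, so it has trace zero. Since $\sum_{h\text{ odd}}\psi_h=0$,
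$$\sum_{h\text{ odd}}\mathcal D(G_h)=2d(d+1).$$

Take $p$ with $f(p)\ne0$, and $p'$ on the unit sphere with $\langle f(p),p-p'\rangle\ne0$. Note that $f(p')=0$. By (11), $G_h$ is monotone. Apply Lemma 2 and (11) at $z_h+Rp$ and $z_h+Rp'$ to get $\mathcal D(G_h)\ge c_2\eta R$. Thus $c_2\eta Rm\le2d(d+1)$, which gives $\eta\le C_dH^{-1+1/d}$. ∎

### B.2 Proof of Proposition 2

*Step 1: reduction to words.* Each layer has mass $\frac12$ at all times. For $h\ge1$, the restrictions of the $\mu_h$ to $X$ can be chosen arbitrarily and independently, and $\mu_h(y_j)=\mu_{h-1}(x_j)$ for $j\le3$. So the vectors $\tau_h=(\tau_{h,0},\dots,\tau_{h,k})$ range independently over the probability simplex. The perturbations $v_h\in\mathbb R^3$ of the masses of $x_1,x_2,x_3$ are arbitrary, except that $v_0=0$.

Perturb $\xi$ by $\dot\xi$, and $\mu(t_i)$ by $\sigma_i$. The corresponding term of (2) is
$$\sum_{i=0}^k\tau_iq_i(\dot\xi)+2\sum_{i\ge1}\sigma_i\langle(Q_i-Q_0)\xi,\dot\xi\rangle-2\sum_{i\ge1}\sigma_i\langle(Q_i-Q_0)\xi,\dot\xi\rangle.$$
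The first two sums come from the six states listed in $\xi$, and the third from the states $t_i$. The last two sums cancel. Hence (2) is an average over words, and it holds if and only if
$$\sum_{h=1}^{H-1}q_{i_h}(v_{h-1},v_h)\ge0\tag{12}$$
for every word $i_1\cdots i_{H-1}$ over $\{0,\dots,k\}$ and all $v_1,\dots,v_{H-1}$.

*Step 2: splitting at the letter 0.* The form $q_0$ does not couple its two arguments. The occurrences of $0$ therefore split (12) into blocks in disjoint sets of variables, and (12) holds exactly when every block is nonnegative.

The last block is a sum of nonnegative terms. Every other block is a sum of nonnegative terms minus $\langle c,v\rangle^2/\|c\|^2$, where $v$ is its last variable.

We minimize the nonnegative terms over the earlier variables, one at a time. For $\Sigma,N\succ0$,
$$\min_u\big[u^\top\Sigma^{-1}u+(v-B^\top u)^\top N^{-1}(v-B^\top u)\big]=v^\top(B^\top\Sigma B+N)^{-1}v.$$
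With $N=I-B_i^\top B_i$, a letter $i\ge1$ thus acts by
$$\Sigma-I\ \longmapsto\ B_i^\top(\Sigma-I)B_i.\tag{13}$$
If $\Sigma$ is the final matrix, the block is nonnegative exactly when $v^\top\Sigma^{-1}v\ge\langle c,v\rangle^2/\|c\|^2$ for all $v$. This is equivalent to $c^\top(\Sigma-I)c\le0$.

*Step 3: the blocks.* Because $v_0=0$, the block before the first $0$ is either identically zero or starts from $\Sigma=I-B_{i_1}^\top B_{i_1}\preceq I$. By (13), it is nonnegative.

A block belonging to a factor $0\,j_1\cdots j_\ell\,0$, with all $j_n\ne0$, starts from $\Sigma=I+Z$. Put
$$\alpha=\alpha_0\alpha_{j_\ell}\cdots\alpha_{j_1},\qquad\beta=\beta_0\beta_{j_\ell}\cdots\beta_{j_1}.$$
Then $\Gamma_{j_1}\cdots\Gamma_{j_\ell}c=([\alpha],[\beta],1)$, and (13) gives
$$c^\top(\Sigma-I)c=\frac{1-2([\alpha]-[\beta])^2}{8\,\kappa^{2\ell}}.$$
This is positive exactly when $\alpha=\beta$.

So (12) fails for some word if and only if there is a solution whose length satisfies $\ell+2\le H-1$. ∎
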